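# Set containment in unions of convex sets: dual characterizations and a sharp error bound

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $A\subset\mathbb R^n$ be an evenly convex set defined by any number of strict and weak quasiconvex inequalities with evenly convex level sets, and let $B$ be a union of such sets $B_j$, $j\in J$. From the quasiconjugates of the constraints we build a simplicial complex on $J$ for each halfspace. We prove that $A\subset B$ if and only if all these complexes are acyclic, provided that $J$ is finite and the $B_j$ are closed, or that $A$ and the $B_j$ are open. If only the $B_j$ are open, the same holds with lexicographic halfspaces. A theorem of Suzuki and Kuroiwa is the case in which $B$ is one open halfspace. Our main result is quantitative and needs neither openness nor closedness: if $J\neq\emptyset$ and every cycle becomes a boundary when the halfspace is enlarged by $\delta$, then every point of $A$ is within distance $\min\{n,|J|\}\,\delta$ of $B$. This constant is optimal for every norm.

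**Keywords** Set containment · Quasiconvex constraints · Quasiconjugate function · Reverse convex constraints · Error bound

## 1 Introduction

In knowledge-based classification one has to decide whether a set $A$, which describes prior knowledge, lies in a decision region $B$. Dual characterizations of $A\subset B$ were obtained by Mangasarian [12] for linear and differentiable convex systems, and by Jeyakumar [11] for infinite convex systems. Strict inequalities were treated in [7, 8].

Suzuki and Kuroiwa [19] extended the theory to quasiconvex constraints by means of Thach's conjugates [21, 22]. Their main result [19, Theorem 7] concerns evenly quasiconvex functions $f_i$ satisfying two conditions, (A1) and (A2), which we recall in Section 6. It states that, for $v\ne0$ and $\alpha>0$,
$$L(\sup_i f_i,<,\beta)\subset\{x\mid\langle v,x\rangle<\alpha\}\iff v/\alpha\in\operatorname{Hec}L(\inf_i f_i^H,\le,-\beta).\tag{1}$$
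Suzuki [18] then treated infinite systems of strict and weak inequalities, with $B$ evenly convex or reverse convex. A constraint qualification was studied in [20]. Caro, Correa and Hantoute [5] recently described the normal cones of infinite quasiconvex systems.

The targets in [18, 19] are convex or reverse convex. A decision region, however, is often a union of convex pieces, and every open set is such a union. Containment in a union cannot be checked one piece at a time. One can linearize the complement of each piece, as in d.c. duality [14], but the resulting test ranges over one dual vector for each piece.

In this paper we extend (1) to unions $B=\bigcup_{j\in J}B_j$ while keeping a single dual vector. For each halfspace we record the finite subfamilies of pieces for which a certificate of type (1) does *not* exist. These subfamilies form a simplicial complex. For sets defined by inequalities with evenly convex level sets, we prove the following, without (A1), (A2) or a common point of the sets.

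- The failure of these complexes to be acyclic bounds the distance from the points of $A$ to $B$, with the optimal constant $\min\{n,|J|\}$ (Theorems 1 and 2).
- Acyclicity is equivalent to $A\subset B$ if there are finitely many closed pieces, or if $A$ and all the pieces are open (Theorem 3).
- For open pieces and a general $A$, the equivalence holds with lexicographic halfspaces, and ordinary halfspaces do not suffice (Theorem 4 and Example 2).

Corollary 2 states the extension in the notation of (1). Section 7 compares these results with earlier work in convexity and topology.

## 2 Notation and preliminaries

We fix $n\ge1$ and a norm $\|\cdot\|$ on $\mathbb R^n$, with dual norm $\|\cdot\|_*$. The symbol $\operatorname{dist}$ refers to $\|\cdot\|$, and $\operatorname{dist}(x,\emptyset)=+\infty$. The Euclidean norm is $|\cdot|$. For $f:\mathbb R^n\to[-\infty,\infty]$ we write $L(f,\diamond,\beta)=\{x\mid f(x)\diamond\beta\}$.

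A set is *evenly convex* if it is an intersection of open halfspaces. We write $\operatorname{ec}Z$ for the evenly convex hull of $Z$. We put $\operatorname{Hec}Z=\operatorname{ec}(Z\cup\{0\})$ for $Z\neq\emptyset$, and $\operatorname{Hec}\emptyset=\emptyset$. By [19, Proposition 3], for $\xi\ne0$,
$$\xi\notin\operatorname{Hec}Z\iff\text{some }x\text{ satisfies }\langle\xi,x\rangle\ge1\text{ and }\langle u,x\rangle<1\text{ for all }u\in Z.\tag{2}$$

A function $f$ is *evenly quasiconvex* if all sets $L(f,\le,\beta)$ are evenly convex, and *strictly evenly quasiconvex* if all sets $L(f,<,\beta)$ are. Lower semicontinuous (lsc) quasiconvex functions have the first property. Upper semicontinuous (usc) quasiconvex functions have the second. Put
$$f^Q(u,\lambda)=-\inf\{f(x)\mid\langle u,x\rangle\ge\lambda\}.$$
Up to the additive term $\lambda$, this is the quasiconjugate of Greenberg and Pierskalla [9]. Thach's conjugates are $f^R=f^Q(\cdot,-1)$ and $f^H=f^Q(\cdot,1)$, except that $f^H(0)=-\sup f$.

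For $K\subset\mathbb R^n\times\mathbb R$ let
$$P(K)=\{x\mid\langle u,x\rangle<\lambda\text{ for all }(u,\lambda)\in K\}.$$
The next proposition is standard; compare [8, 18].

**Proposition 1**

(i) *If $f$ is strictly evenly quasiconvex, then $L(f,<,\beta)=P(L(f^Q,\le,-\beta))$.*

(ii) *If $f$ is evenly quasiconvex, then $L(f,\le,\beta)=P(L(f^Q,<,-\beta))$.*

(iii) *$P(K)=\emptyset$ if and only if $0\in\operatorname{ec}(K\cup\{(0,1)\})$.*

*Proof* (i) The inequality $f^Q(u,\lambda)\le-\beta$ says exactly that $\langle u,\cdot\rangle<\lambda$ on $L(f,<,\beta)$, and this set is evenly convex.

(ii) The inclusion $\subset$ is immediate. Let $f(x)>c>\beta$. Choose $(u,\lambda)$ with $\langle u,x\rangle\ge\lambda$ and $\langle u,\cdot\rangle<\lambda$ on $L(f,\le,c)$. Then $f^Q(u,\lambda)\le-c<-\beta$, so $x$ is not in the right-hand set.

(iii) The origin is outside the hull exactly when some functional $(u,\lambda)\mapsto\langle u,x\rangle+s\lambda$ is negative on $K\cup\{(0,1)\}$. This forces $s<0$, and we may normalize to $s=-1$. □

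A *complex* on $J$ is a possibly empty family of finite subsets of $J$ that is closed under taking subsets. We use reduced homology $\widetilde H_k$ over a fixed field. Thus a member $S$ has degree $|S|-1$, and $\emptyset$ has degree $-1$. A complex is *acyclic* if all its cycles are boundaries. The empty family is acyclic, whereas $\{\emptyset\}$ is not.

We use three classical facts.

**(T1)** *Nerve theorem* ([10, Corollary 4G.3], [3]). Let $T\subset\mathbb R^n$ be a nonempty union of convex sets $T_j$. Suppose that these are all open in $T$, or are compact and finite in number. Then the complex $\{S\text{ finite}\mid T\cap\bigcap_{j\in S}T_j\ne\emptyset\}$ is homotopy equivalent to $T$.

**(T2)** *Acyclic carrier theorem* [15, §13]. Assign to each nonempty simplex $\tau$ of a complex a contractible subset $U_\tau$ of a space $Y$, with $U_{\tau'}\subset U_\tau$ for $\tau'\subset\tau$. Suppose that two augmentation-preserving chain maps both send each $\tau$ to a singular chain in $U_\tau$. Then they induce the same map in reduced homology.

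**(T3)** The Euler characteristic $\chi$ of finite unions of compact convex sets extends to a linear functional on the span of their indicator functions ([2, Section I.7], together with (T1)).

## 3 The dual complex

From now on,
$$A=P(K),\qquad B_j=P(K_j)\quad(j\in J),\qquad B=\bigcup_{j\in J}B_j,$$
where $K$, $K_j$ and $J$ are arbitrary. By Proposition 1, this covers all systems of strict inequalities for strictly evenly quasiconvex functions and weak inequalities for evenly quasiconvex functions. The sets $K$ and $K_j$ are then the unions of the corresponding level sets of the conjugates.

**Definition 1** For $v\ne0$ and $\alpha\in\mathbb R$, the *dual complex* $N(v,\alpha)$ consists of the finite sets $S\subset J$ such that
$$0\notin\operatorname{ec}\Big(K\cup\bigcup_{j\in S}K_j\cup\{(-v,-\alpha),(0,1)\}\Big).$$

Put $C_S=A\cap\bigcap_{j\in S}B_j$, so that $C_\emptyset=A$, and let $\sigma_S(v)=\sup_{y\in C_S}\langle v,y\rangle$. Proposition 1 (iii) gives
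$$S\in N(v,\alpha)\iff\sigma_S(v)>\alpha.\tag{3}$$
For fixed $S$ and $\alpha$, this is an open condition on $v$. As $\alpha$ decreases to $-\infty$, the complexes $N(v,\alpha)$ increase to
$$\mathcal N=\{S\subset J\text{ finite}\mid C_S\ne\emptyset\}.$$

**Proposition 2** *Suppose that all $B_j$ are open, or that $J$ is finite and all $B_j$ are closed. If $T\subset B$ is convex, then $\{S\text{ finite}\mid T\cap\bigcap_{j\in S}B_j\neq\emptyset\}$ is acyclic. In particular, $A\subset B$ implies that every $N(v,\alpha)$ is acyclic.*

*Proof* We may assume $T\ne\emptyset$. In the open case, apply (T1). In the closed case, choose a point in each nonempty set $T\cap\bigcap_{j\in S}B_j$ and replace $T$ by the convex hull of these points. This does not change the complex, and (T1) applies again. For the last assertion, take $T=\{y\in A\mid\langle v,y\rangle>\alpha\}$. □

**Definition 2** For $k\ge-1$, the *defect* $\delta_k\in[0,\infty]$ is the infimum of the numbers $s\ge0$ with the following property: whenever $\|v\|_*=1$ and $\alpha\in\mathbb R$, every $k$-cycle of $N(v,\alpha)$ is a boundary in $N(v,\alpha-s)$. We put $\delta=\sup_k\delta_k$.

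By (3), a common translation of $A$ and the $B_j$ does not change the defects.

*Example 1* Let $J=\{1,2\}$, let $A$ be bounded, and let $C_{\{1,2\}}\neq\emptyset$. Then
$$\delta_{-1}=\sup_{\|v\|_*=1}\big(\sigma_\emptyset-\max\{\sigma_{\{1\}},\sigma_{\{2\}}\}\big)(v),\qquad
\delta_0=\sup_{\|v\|_*=1}\big(\min\{\sigma_{\{1\}},\sigma_{\{2\}}\}-\sigma_{\{1,2\}}\big)(v),$$
and the other defects vanish.

## 4 A coincidence lemma

The following lemma lets us pass from many separating vectors to one. It is a relative of the Eilenberg–Montgomery theorem [6], and its proof uses Begle's method of chain approximation [4]. The idea of using a different set-valued map in each degree appears in the filtered selection theory of Shchepin and Brodsky [17].

**Lemma 1** *Let $\Sigma$ be the unit sphere of a Euclidean space $V$ of dimension $d\ge1$. Let $\mathcal M$ be a complex on $J$ with $\widetilde H_{d-1}(\mathcal M)=0$. Let $v_j\in V$ satisfy $0\notin\operatorname{co}\{v_j\mid j\in S\}$ for every nonempty $S\in\mathcal M$, and put*
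$$\Gamma_S=\Sigma\cap\operatorname{cone}\{v_j\mid j\in S\}.$$
*For $w\in\Sigma$ and $-1\le k\le d-1$, let $M_k(w)$ be subcomplexes of one finite subcomplex of $\mathcal M$ such that*

(a) *$\emptyset\in M_{-1}(w)$;*

(b) *each set $\{w\mid S\in M_k(w)\}$ is closed;*

(c) *for $k\le d-2$, every $k$-cycle of $M_k(w)$ is the boundary of a chain of $M_{k+1}(w)$.*

*Then there are $w$, $k$ and a nonempty $S\in M_k(w)$ with $w\in\Gamma_S$.*

*Proof* Suppose not. The sets $\Gamma_S$ are compact, and only finitely many $S$ occur. By (b), there is $\eta\in(0,1)$ such that
$$|w-z|>2\eta\quad\text{whenever }S\in M_k(w)\text{ and }z\in\Gamma_S.\tag{4}$$

*Step 1: choice of scales.* Let $M_k(w,\varepsilon)$ be the union of the complexes $M_k(w')$ with $|w'-w|\le\varepsilon$. Fix $\varepsilon>0$. By (b) and finiteness, each $w'\in\Sigma$ has an open neighbourhood of diameter less than $\varepsilon$ on which $M_k(\cdot)\subset M_k(w')$ for all $k$. The Lebesgue number lemma therefore gives $\varepsilon'\in(0,\varepsilon)$ such that
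$$\text{for each }w\text{ there is }w'\text{ with }|w'-w|\le\varepsilon\text{ and }M_k(w,2\varepsilon')\subset M_k(w')\text{ for all }k.\tag{5}$$
Put $\varepsilon_{d-1}=\eta$ and $\varepsilon_{k-1}=(\varepsilon_k)'$ for $k=d-1,\dots,1$. Triangulate $\Sigma$ by simplices of diameter at most $\mu=\min\{\varepsilon_0,\eta/d\}$. Choose a point $w_\tau$ in each nonempty simplex $\tau$.

*Step 2: a chain map.* We construct an augmentation-preserving chain map $\varphi$ from this triangulation to $\mathcal M$ such that
$$\varphi(\tau)\text{ is a chain of }M_k(w_\tau,\varepsilon_k)\quad\text{when }\dim\tau=k.\tag{6}$$
For vertices, use (a) and the case $k=-1$ of (c). Let $\dim\tau=k\ge1$, and suppose that $\varphi$ is defined in lower degrees. Since $\mu\le\varepsilon_{k-1}$, the chain $\varphi(\partial\tau)$ is a cycle of $M_{k-1}(w_\tau,2\varepsilon_{k-1})$. By (5), it is a cycle of $M_{k-1}(w')$ for some $w'$ with $|w'-w_\tau|\le\varepsilon_k$. By (c), it bounds a chain of $M_k(w')$. We take this chain as $\varphi(\tau)$.

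*Step 3: the contradiction.* Define a map $g$ from the geometric realization of $\mathcal M$ to $\Sigma$ by
$$g(\theta)=-\sum_j\theta_jv_j\Big/\Big|\sum_j\theta_jv_j\Big|,$$
where the $\theta_j$ are barycentric coordinates. This map is well defined and sends the simplex $S$ into $-\Gamma_S$. By ordering vertices, we regard simplicial chains as singular chains. Put
$$U_\tau=\{z\in\Sigma\mid|z+w_\tau|>\eta-\mu\dim\tau\}.$$
Since $0<\eta-\mu\dim\tau<1$, this set is a spherical cap, or a point if $d=1$. Hence it is contractible. The triangle inequality gives $\tau\subset U_\tau$, and $U_{\tau'}\subset U_\tau$ for $\tau'\subset\tau$.

By (4) and (6), $g_\#\varphi(\tau)$ is a chain in $U_\tau$. By (T2), $g_\#\varphi$ induces the identity on $\widetilde H_{d-1}(\Sigma)\ne0$. But this map factors through $\widetilde H_{d-1}(\mathcal M)=0$, a contradiction. □

## 5 Distance from a convex set to a union of convex sets

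We now prove the main estimate and show that it is sharp. Throughout the rest of the paper,
$$d=\min\{n,|J|\}.$$

**Theorem 1** *Let $J\ne\emptyset$ and $\delta_{d-1}<\infty$. Then every $x\in A\setminus B$ satisfies*
$$\operatorname{dist}(x,A\cap B)+\operatorname{dist}(x,\mathbb R^n\setminus A)\le\delta_{-1}+\delta_0+\dots+\delta_{d-2}.\tag{7}$$
*Consequently, whenever $J\neq\emptyset$,*
$$\operatorname{dist}(x,A\cap B)\le\min\{n,|J|\}\,\delta\qquad\text{for all }x\in A.\tag{8}$$

*Proof* It suffices to prove (7). We may assume that $x=0$ and that the right-hand side is finite. Take real numbers $r,\rho\ge0$ with $r\le\operatorname{dist}(0,A\cap B)$ and $\rho\le\operatorname{dist}(0,\mathbb R^n\setminus A)$.

For each $j$ there is $v_j$ such that
$$\|v_j\|_*=1,\qquad\langle v_j,y\rangle\le-r\ \text{ and }\ \langle v_j,y\rangle<0\quad\text{for all }y\in C_{\{j\}}.\tag{9}$$
Indeed, any unit vector works if $C_{\{j\}}=\emptyset$. Otherwise, if $r>0$, separate $C_{\{j\}}$ from the open ball of radius $r$ about $0$. If $r=0$, use the even convexity of $B_j$ and the fact that $0\notin B_j$.

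Let $V$ be a $d$-dimensional subspace containing all the $v_j$, and let $\Sigma$ be its Euclidean unit sphere. Write $\hat w=w/\|w\|_*$. We shall apply Lemma 1 with $\mathcal M=\mathcal N$. By (9), $0\notin\operatorname{co}\{v_j\mid j\in S\}$ for nonempty $S\in\mathcal N$. Every cycle of $\mathcal N$ lies in some $N(v,\alpha)$ with $\|v\|_*=1$. Hence $\delta_{d-1}<\infty$ gives $\widetilde H_{d-1}(\mathcal N)=0$.

Fix $\varepsilon>0$ and put
$$t_{-1}=\rho-\varepsilon,\qquad t_{k+1}=t_k-\delta_k-\varepsilon\quad(-1\le k\le d-2).$$
We construct complexes $M_k(w)\subset N(\hat w,t_k)$ as in Lemma 1. The set $A$ contains $0$ and the open ball of radius $\rho$ about $0$, so $\sigma_\emptyset(\hat w)\ge\rho$. We can therefore take $M_{-1}(w)=\{\emptyset\}$.

Suppose that $M_k$ has been constructed for some $k\le d-2$, and let $w_0\in\Sigma$. The $k$-cycles of $M_k(w_0)$ form a finite-dimensional space. By Definition 2, they all bound in some finite subcomplex $F(w_0)$ of $N(\hat w_0,t_{k+1})$. By (b) and the openness of condition (3), there is a closed neighbourhood $Z(w_0)$ of $w_0$ such that
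$$M_k(w)\subset M_k(w_0)\quad\text{and}\quad F(w_0)\subset N(\hat w,t_{k+1})\qquad\text{for all }w\in Z(w_0).$$
Cover $\Sigma$ by finitely many such sets $Z(w_1),\dots,Z(w_p)$, and put
$$M_{k+1}(w)=\bigcup\{F(w_l)\mid w\in Z(w_l)\}.$$
These complexes lie in one finite subcomplex of $\mathcal N$, and they satisfy (b) and (c). This completes the construction.

Lemma 1 gives $w\in\Sigma$ and a nonempty $S\in N(\hat w,t_{d-1})$ such that $\hat w=\sum_{j\in S}\mu_jv_j$ with $\mu_j\ge0$. Taking norms, we get $\sum_j\mu_j\ge1$. By (3) and (9),
$$t_{d-1}<\sigma_S(\hat w)\le-r\sum_{j\in S}\mu_j\le-r.$$
Hence $r+\rho<\delta_{-1}+\dots+\delta_{d-2}+(d+1)\varepsilon$. Let $\varepsilon\to0$, and take the supremum over $r$ and $\rho$. □

For $|J|=1$, estimate (8) is the familiar bound for the Hausdorff distance in terms of support functions. The next theorem shows that every further term in (7) is needed.

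**Theorem 2** *Fix a norm on $\mathbb R^n$, a nonempty set $J$ and $\varepsilon>0$. There are closed convex sets $A$ and $B_j\subset A$, and a point $x\in A$, such that $\delta\le1$ and $\operatorname{dist}(x,B)>d-\varepsilon$. Thus neither the constant in (8) nor any coefficient on the right of (7) can be lowered.*

*Proof* Choose $e$ and $e^*$ with $\|e\|=\|e^*\|_*=\langle e^*,e\rangle=1$. Choose affinely independent points $p_1,\dots,p_d\in\ker e^*$ with sum $0$. Let $\Delta$ be the standard simplex in $\mathbb R^d$, with vertices $e_1,\dots,e_d$. For $c>0$ put $z(\theta,t)=c\sum_j\theta_jp_j+te$, and define
$$A=\{z(\theta,t)\mid\theta\in\Delta,\ t\ge0\},\qquad B_j=\{z(\theta,t)\in A\mid t\theta_j\ge1\}\quad(1\le j\le d).$$
Any remaining sets $B_j$ are taken to be empty. All these sets are closed and convex, and $0\in A$.

Let $\|v\|_*=1$, and let $l$ be an index maximizing $\langle v,p_l\rangle$. Given $z(\theta,t)\in C_S$, put
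$$t'=t+1,\qquad\theta'=\frac{t\theta+e_l}{t+1}.$$
Since $t'\theta'=t\theta+e_l$, we have $z(\theta',t')\in C_{S\cup\{l\}}$. By the choice of $l$,
$$\langle v,z(\theta',t')\rangle\ge\langle v,z(\theta,t)\rangle+\langle v,e\rangle\ge\langle v,z(\theta,t)\rangle-1.$$
Thus $S\in N(v,\alpha)$ implies $S\cup\{l\}\in N(v,\alpha-1)$. So $N(v,\alpha)$, if nonempty, lies in a cone with apex $l$ that is contained in $N(v,\alpha-1)$. Cones are acyclic, and hence $\delta\le1$.

Now let $z(\theta,t)\in B$ have norm at most $d$. Then $t=\langle e^*,z(\theta,t)\rangle\le d$, so $\|\sum_j\theta_jp_j\|\le2d/c$. As $c\to\infty$, this forces $\theta\to(1/d,\dots,1/d)$ uniformly. Since
$$\|z(\theta,t)\|\ge t\ge1/\max_j\theta_j,$$
we obtain $\operatorname{dist}(0,B)>d-\varepsilon$ for large $c$. □

A small hole in $A\cap B$ can make $\delta$ infinite. Enlarging the pieces removes this effect and gives an exact formula.

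**Corollary 1** *Let $A$ and $J$ be nonempty. For $s>0$, let $\delta(s)$ be the defect for $A$ and the sets $\{x\mid\operatorname{dist}(x,B_j)<s\}$. Then*
$$\sup_{x\in A}\operatorname{dist}(x,B)=\inf_{s>0}\big(s+d\,\delta(s)\big).$$

*Proof* The inequality $\le$ follows from (8). If $s$ exceeds the left-hand side, the enlarged sets are open and cover $A$. Then $\delta(s)=0$ by Proposition 2. □

## 6 Containment of a convex set in a union of convex sets

We first characterize the containment under either of the following assumptions.

**(B1)** $J$ is finite and every $B_j$ is closed.

**(B2)** $A$ and every $B_j$ are open.

**Theorem 3** *Assume (B1) or (B2). Then the following statements are equivalent:*

(i) *$A\subset\bigcup_{j\in J}B_j$;*

(ii) *$N(v,\alpha)$ is acyclic for all $v\ne0$ and $\alpha\in\mathbb R$;*

(iii) *$\widetilde H_k(N(v,\alpha))=0$ for all $v\ne0$, $\alpha\in\mathbb R$ and $-1\le k\le d-1$.*

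*If $J$ is finite, they are also equivalent to*

(iv) *$\sum_{S\in N(v,\alpha)}(-1)^{|S|}=0$ for all $v\ne0$ and $\alpha\in\mathbb R$.*

*Proof* If $J=\emptyset$, each statement says that $A=\emptyset$. Let $J\ne\emptyset$. By Proposition 2, (i) implies (ii). Clearly (ii) implies (iii), and it implies (iv) when $J$ is finite.

Assume (iii), and suppose that $x\in A\setminus B$. By Theorem 1, both distances in (7) vanish. But the first is positive under (B1), and the second is positive under (B2). Hence (i) holds.

Finally, assume (iv) and suppose, after a translation, that $0\in A\setminus B$. Choose $v_j$ as in (9), with $r>0$ under (B1) and $r=0$ under (B2). Consider the closed convex cones
$$Z_S=\{v\mid\langle v,y\rangle+r\|v\|_*\le0\text{ for all }y\in C_S\}.$$
We have $Z_\emptyset=\{0\}$, and $Z_S=\mathbb R^n$ for $S\notin\mathcal N$. For nonempty $S\in\mathcal N$, the cone $Z_S$ contains $v_j$ for $j\in S$. It contains no line, because either $r>0$ or $C_S$ is open and nonempty.

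Let $D$ be the boundary of $[-1,1]^n$. In the three cases just listed, $Z_S\cap D$ is respectively empty, a sphere, and contractible. So $\chi(Z_S\cap D)$ equals $0$, $1+(-1)^{n-1}$ and $1$, respectively.

For $v\ne0$, we have $v\in Z_S$ exactly when $S\notin N(v,-r\|v\|_*)$. Since $\sum_{S\subset J}(-1)^{|S|}=0$, statement (iv) gives $\sum_{S\subset J}(-1)^{|S|}\mathbf 1_{Z_S\cap D}=0$. By (T3),
$$0=\sum_{S\neq\emptyset}(-1)^{|S|}+(-1)^{n-1}\sum_{S\notin\mathcal N}(-1)^{|S|}.$$
The first sum is $-1$. The second is $0$ by (iv), because $\mathcal N=N(v,\alpha)$ when $\alpha$ is sufficiently negative. This is a contradiction. □

Statement (iii) involves only subfamilies with at most $n+1$ members, however large $J$ is.

The openness of $A$ cannot be omitted from (B2), even if closed halfspaces are tested as well.

*Example 2* In $\mathbb R^2$, let
$$A=\{x_2\ge\max\{x_1,0\}^2\},\qquad B_1=\{x_1<0\},\qquad B_2=\{x_2>0\}.$$
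Then $A\setminus B=\{0\}$. The origin is an extreme point of $A$ that is not exposed. Hence, if an open or closed halfplane $G$ meets $A$, the set $(A\cap G)\setminus\{0\}$ is nonempty and convex. By Proposition 2, $\{S\mid C_S\cap G\ne\emptyset\}$ is acyclic for every such $G$, although $A\not\subset B$.

To handle such sets we use lexicographic inequalities, which Martínez-Legaz [13] applied to quasiconvex conjugation. A *lexicographic halfspace* is a set
$$G=\{x\mid\Lambda(x-x_0)\ge_{\rm lex}0\},$$
where $x_0\in\mathbb R^n$ and $\Lambda$ is any $n\times n$ matrix. Put
$$N(G)=\{S\subset J\text{ finite}\mid C_S\cap G\ne\emptyset\}.$$
This complex is also determined by the conjugates. Indeed, $G$ is a union of at most $n+1$ evenly convex sets, each given by linear equations and at most one strict inequality. So $S\notin N(G)$ is a conjunction of at most $n+1$ conditions of the form in Proposition 1 (iii).

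**Theorem 4** *Let every $B_j$ be open, with no further assumption on $A$ or $J$. Then $A\subset B$ if and only if $N(G)$ is acyclic for every lexicographic halfspace $G$.*

*Proof* Necessity follows from Proposition 2 with $T=A\cap G$. For sufficiency, suppose after a translation that $0\in A\setminus B$. Choose $v_j$ as in (9) with $r=0$. The complex $\mathcal N=N(\mathbb R^n)$ is acyclic. We shall apply Lemma 1 with $V=\mathbb R^n$ and $\mathcal M=\mathcal N$.

Let $\Omega$ be the set of convex cones $G$ with $G\cup(-G)=\mathbb R^n$. Each defining condition involves at most three points. Hence $\Omega$ is a closed, and therefore compact, subset of $\{0,1\}^{\mathbb R^n}$.

Every $G\in\Omega$ is a lexicographic halfspace. Indeed, if $G\ne\mathbb R^n$, then $G\subset\{\langle u,\cdot\rangle\ge0\}$ for some $u\ne0$. Since $G\cup(-G)=\mathbb R^n$, we also have $\{\langle u,\cdot\rangle>0\}\subset G$. Now apply induction on the dimension to $G\cap\ker u$.

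Call $(S,y)$ a *witness* if $y\in C_S$. For a finite set $\mathcal P$ of witnesses and $G\in\Omega$, put
$$M(\mathcal P,G)=\{S'\mid S'\subset S\text{ for some }(S,y)\in\mathcal P\text{ with }y\in G\}.$$
This finite subcomplex of $N(G)$ is locally constant in $G$ and increases with $\mathcal P$. Every finite subcomplex of $N(G)$ lies in one of this form.

Start with $\mathcal P_{-1}=\{(\emptyset,0)\}$. Suppose that $\mathcal P_k$ is given, and let $G_0\in\Omega$. Since $N(G_0)$ is acyclic, there is a finite $\mathcal P'$ such that all $k$-cycles of $M(\mathcal P_k,G_0)$ bound in $M(\mathcal P',G_0)$. The same $\mathcal P'$ works in a neighbourhood of $G_0$. By compactness, a finite union $\mathcal P_{k+1}$ of such sets works for all $G\in\Omega$.

The complexes
$$M_k(w)=M\big(\mathcal P_k,\{y\mid\langle w,y\rangle\ge0\}\big)$$
satisfy the hypotheses of Lemma 1. We obtain a nonempty $S$, a vector $w\in\Gamma_S$ and a point $y\in C_S$ with $\langle w,y\rangle\ge0$. But (9) gives $\langle w,y\rangle<0$, a contradiction. □

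We now return to the setting of (1). Let $f_i$, $i\in I$, be evenly quasiconvex, and put $F=\sup_if_i$ and $g=\inf_if_i^H$. The conditions of [19] are the following.

**(A1)** $F(x)>F(0)$ for all $x\ne0$.

**(A2)** $g$ is lsc, and $g(u)\to\sup g$ as $|u|\to\infty$.

**Corollary 2** *Assume (A1) and (A2). Let $J$ be any nonempty set, and let $h_j$ be usc quasiconvex functions with $h_j(0)<\gamma_j$. Put $U=L(g,\le,-\beta)$ and $U_j=L(h_j^H,\le,-\gamma_j)$. Then the following statements are equivalent:*

(i) *$L(F,<,\beta)\subset\bigcup_{j\in J}L(h_j,<,\gamma_j)$;*

(ii) *for every $\xi\ne0$, the complex $\{S\subset J\text{ finite}\mid\xi\notin\operatorname{Hec}(U\cup\bigcup_{j\in S}U_j)\}$ is acyclic.*

*Proof* Put $A_0=L(F,<,\beta)$ and $A=P(U\times\{1\})$. If $\langle u,x\rangle\ge1$, then $g(u)\ge-F(x)$. Hence $A_0\subset A$.

If $-\beta\ge\sup g$, then $U=\mathbb R^n$ and $A_0\subset\{0\}$, so both statements hold. Otherwise, (A2) shows that $L(g,\le,-\beta+\varepsilon)$ is compact for small $\varepsilon\ge0$. In particular, $A$ is an open neighbourhood of $0$.

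We claim that $A_0=A$. Let $x\notin A_0$ with $x\neq0$, and let $\varepsilon>0$. By (A1), there are $i\in I$ and $c\in\mathbb R$ with $\max\{F(0),\beta-\varepsilon\}\le c<f_i(x)$. The evenly convex set $L(f_i,\le,c)$ contains $0$ but not $x$. By (2), there is $u_\varepsilon$ with $\langle u_\varepsilon,x\rangle\ge1$ and $g(u_\varepsilon)\le-c\le-\beta+\varepsilon$. Any cluster point $u$ as $\varepsilon\to0$ lies in $U$ and satisfies $\langle u,x\rangle\ge1$, so $x\notin A$. Thus $A\setminus\{0\}\subset A_0$, and the claim follows because $A_0$ is convex.

The set $B_j=L(h_j,<,\gamma_j)$ is open, convex and contains $0$. Hence $B_j=P(U_j\times\{1\})$, and every $C_S$ is an open neighbourhood of $0$. For $\alpha\le0$, the complex $N(v,\alpha)$ contains all finite subsets of $J$, so it is acyclic. For $\alpha>0$, relations (2) and (3) and the openness of $C_S$ identify $N(v,\alpha)$ with the complex in (ii) for $\xi=v/\alpha$. Now apply Theorem 3. □

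Take $J=\{1\}$, $h_1=\langle v,\cdot\rangle$ and $\gamma_1=\alpha>0$. Then $U_1$ is the segment $[0,v/\alpha]$. Statement (ii) says that $\operatorname{Hec}(U\cup U_1)$ and $\operatorname{Hec}U$ have the same nonzero points, that is, $v/\alpha\in\operatorname{Hec}U$. This is exactly (1).

The last corollary concerns containment in a reverse convex set. In contrast to [19, Section 6], the contained set may itself have reverse convex constraints.

**Corollary 3** *Assume (B1) or (B2), and let $f$ be usc and quasiconvex. For $t\in\mathbb R$, let $N_t(v,\alpha)$ be the dual complex with $K$ replaced by $K\cup L(f^Q,\le,-t)$. Then $A\setminus B\subset L(f,\ge,t)$ if and only if all $N_t(v,\alpha)$ are acyclic. Hence*
$$\inf\{f(x)\mid x\in A,\ x\notin B_j\text{ for all }j\}=\sup\{t\mid\text{all }N_t(v,\alpha)\text{ are acyclic}\}.$$

*Proof* The inclusion is equivalent to $A\cap L(f,<,t)\subset B$. Apply Proposition 1 (i) and Theorem 3. □

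## 7 Discussion

Table 1 compares the characterizations for quasiconvex systems.

**Table 1** Containments $A\subset B$ for quasiconvex systems

| Source | Set $A$ | Set $B$ | Conclusion |
|---|---|---|---|
| [19, Theorem 7] | strict level set, with (A1) and (A2) | open halfspace | equivalence |
| [18] | infinite system, strict and weak | evenly convex or reverse convex | equivalence |
| Theorem 3 | evenly convex | finite union of closed convex sets | equivalence |
| Theorem 3 | open convex | any union of open convex sets | equivalence |
| Theorem 4 | evenly convex | any union of open convex sets | lexicographic equivalence |
| Theorems 1, 2 | evenly convex | any union of evenly convex sets | sharp error bound |

The idea of recognizing a set from the topology of its sections is old. Aumann [1] characterized compact convex sets in this way. Schapira [16] inverted the Radon transform for the Euler characteristic of constructible functions. Polarity is also known to preserve linear relations among indicator functions of closed convex sets [2, Section IV.1]. For finitely many compact convex sets, the equivalence of (i) and (iv) in Theorem 3 can be derived from this theory, and we do not claim that case as new.

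For finite $J$, the defect $\delta_k$ is the largest lifetime of a $k$-dimensional class under a height filtration. Such filtrations underlie the persistent homology transform of Turner, Mukherjee and Boyer [23]. We know of no earlier counterpart of the estimate (7), of its sharpness, or of Theorem 4.

No degree can be omitted from Theorem 3 (iii). For $0\le k\le n-1$, let $A$ be a $(k+1)$-simplex and let the $B_j$ be its facets. Each $N(v,\alpha)$ is then empty, a cone, or the boundary of a $(k+1)$-simplex. So only degree $k$ detects that $A\not\subset B$. For $|J|=1$, only degree $-1$ can detect it.

Two limitations remain. First, the test ranges over all halfspaces, so it is not a finite certificate. Second, our equivalences do not cover unions that mix open and closed pieces. For example, $[0,2]\subset(-\infty,1)\cup[1,\infty)$, although $\mathcal N$ is disconnected. Theorem 1 and Corollary 1 still hold for such unions.

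## References

1. Aumann, G.: On a topological characterization of compact convex point sets. Ann. Math. **37**, 443–447 (1936)
2. Barvinok, A.: A Course in Convexity. American Mathematical Society (2002)
3. Bauer, U., Kerber, M., Roll, F., Rolle, A.: A unified view on the functorial nerve theorem and its variations. Expo. Math. **41** (2023)
4. Begle, E.G.: The Vietoris mapping theorem for bicompact spaces. Ann. Math. **51**, 534–543 (1950)
5. Caro, S., Correa, R., Hantoute, A.: Normal cones to sublevel sets of convex and quasi-convex supremum functions. arXiv:2602.10342 (2026)
6. Eilenberg, S., Montgomery, D.: Fixed point theorems for multi-valued transformations. Am. J. Math. **68**, 214–222 (1946)
7. Goberna, M.A., Jeyakumar, V., Dinh, N.: Dual characterizations of set containments with strict convex inequalities. J. Global Optim. **34**, 33–54 (2006)
8. Goberna, M.A., Rodríguez, M.M.L.: Analyzing linear systems containing strict inequalities via evenly convex hulls. Eur. J. Oper. Res. **169**, 1079–1095 (2006)
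9. Greenberg, H.J., Pierskalla, W.P.: Quasi-conjugate functions and surrogate duality. Cah. Cent. Étud. Rech. Opér. **15**, 437–448 (1973)
10. Hatcher, A.: Algebraic Topology. Cambridge University Press (2002)
11. Jeyakumar, V.: Characterizing set containments involving infinite convex constraints and reverse-convex constraints. SIAM J. Optim. **13**, 947–959 (2003)
12. Mangasarian, O.L.: Set containment characterization. J. Global Optim. **24**, 473–480 (2002)
13. Martínez-Legaz, J.E.: Exact quasiconvex conjugation. Z. Oper. Res. **27**, 257–266 (1983)
14. Martínez-Legaz, J.E., Volle, M.: Duality in d.c. programming: the case of several d.c. constraints. J. Math. Anal. Appl. **237**, 657–671 (1999)
15. Munkres, J.R.: Elements of Algebraic Topology. Addison-Wesley (1984)
16. Schapira, P.: Tomography of constructible functions. Lecture Notes in Computer Science **948**, 427–435. Springer (1995)
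17. Shchepin, E.V., Brodsky, N.B.: Selections of filtered multivalued mappings. Proc. Steklov Inst. Math. **212** (1996)
18. Suzuki, S.: Set containment characterization with strict and weak quasiconvex inequalities. J. Global Optim. **47**, 273–285 (2010)
19. Suzuki, S., Kuroiwa, D.: Set containment characterization for quasiconvex programming. J. Global Optim. **45**, 551–563 (2009)
20. Suzuki, S., Kuroiwa, D.: On set containment characterization and constraint qualification for quasiconvex programming. J. Optim. Theory Appl. **149**, 554–563 (2011)
21. Thach, P.T.: Quasiconjugates of functions, duality relationship between quasiconvex minimization under a reverse convex constraint and quasiconvex maximization under a convex constraint, and applications. J. Math. Anal. Appl. **159**, 299–322 (1991)
22. Thach, P.T.: Diewert-Crouzeix conjugation for general quasiconvex duality and applications. J. Optim. Theory Appl. **86**, 719–743 (1995)
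23. Turner, K., Mukherjee, S., Boyer, D.M.: Persistent homology transform for modeling shapes and surfaces. Inf. Inference **3**, 310–344 (2014)
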